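\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}

\title{A doubly logarithmic Newton step bound for the semismooth Newton augmented Lagrangian method on large-scale support vector machines}
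\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Niu, Wang, Tang, Wang and Song proved that their sparse semismooth Newton based augmented Lagrangian method for support vector machines converges linearly. Their theorem counts only outer iterations, and its constants depend on the training set in an unspecified way. For $n$ independent examples with a regular density at the margin, we prove a version that is uniform in $n$ and counts every Newton step. With a suitable penalty schedule and with probability at least $1-\eta$, the method identifies the support vectors exactly after $O(\log\log n)$ Newton steps. From then on the Newton systems have bounded size, and the error contracts by the factor $1/(1+\gamma^2\sigma_k)$, where $\sigma_k$ is the penalty and $\gamma>0$ does not depend on $n$. Accuracy $\varepsilon$ is reached in $O(\log\log n+\log\log(1/\varepsilon))$ Newton steps in total. The result covers infinite-dimensional kernels when $nC$ is fixed, and finite-dimensional kernels, from a warm start of constant accuracy, when the regularization parameter $C$ is fixed. Uniqueness and strict complementarity are proved rather than assumed.
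\end{abstract}

\noindent\textbf{Keywords}: support vector machines, semismooth Newton method, augmented Lagrangian method, iteration complexity

\section{Introduction}

Training a support vector machine (SVM) means solving a convex quadratic program whose size grows with the sample. Let $(\tilde x_i,y_i)$, $i=1,\dots,n$, be the examples, and let $\phi$ be a feature map into a separable Hilbert space $\cH$, scaled so that $\|\phi(\tilde x_i)\|\le1$. Two models are standard.
\begin{itemize}
\item \emph{Support vector classification (C-SVC).} Here $y_i=\pm1$. Each example gives one dual variable, with data $(A_i,a_i,c_i)=(y_i\phi(\tilde x_i),y_i,-1)$.
\item \emph{Support vector regression (SVR).} Here $y_i\in\R$, and $\epsilon_0>0$ is the insensitivity parameter. Each example gives two dual variables, with data $(\pm\phi(\tilde x_i),\pm1,\epsilon_0\pm y_i)$.
\end{itemize}
With $Q_{ij}=\ip{A_i}{A_j}$, both dual problems have the form
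\begin{equation}\tag{P}\label{P}
\min_{x\in X}\ \tfrac12x^TQx+c^Tx,\qquad X=\{x: a^Tx=0,\ 0\le x_i\le C\text{ for all }i\}.
\end{equation}

Niu et al.\ \cite{Niu} solve \eqref{P} by an augmented Lagrangian method on its dual, whose variables are $(w,z)$, and treat the subproblems by a semismooth Newton (SsN) method. They call this the SSsNAL method. Their main theorem \cite[Theorem 1]{Niu}, which builds on \cite{Rock,Luque}, states that
\begin{equation}\label{old}
\begin{split}
\dist(x^{k+1},\Omega_P)&\le\mu_k\dist(x^k,\Omega_P),\\
\|(w^{k+1},z^{k+1})-(w^*,z^*)\|&\le\mu_k'\|x^{k+1}-x^k\|,
\end{split}
\end{equation}
where $\Omega_P$ is the solution set. For exact subproblem solutions, $\mu_k=\kappa_f/(\kappa_f^2+\sigma_k^2)^{1/2}$ and $\mu_k'=\kappa_l/\sigma_k$. The error bound constants $\kappa_f,\kappa_l$ come from a compactness argument for one fixed training set, so \eqref{old} does not say what happens as $n$ grows. A large penalty $\sigma_k$ makes $\mu_k$ small, but it moves the work into the subproblem, and the Newton steps spent there are not bounded. The small size of the Newton systems is supported in \cite{Niu} by experience only.

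Related convergence results for semismooth Newton augmented Lagrangian methods are given in \cite{LST,QPPAL}, including finite termination for linear programs. Recent error bounds and linear rates for SVMs \cite{LiLi,Gladin} again concern a fixed instance. Global rates are known for regularized SsN methods \cite{LeAP}. A bound on all Newton steps, of order $\sqrt n\log(1/\varepsilon)$, holds for interior-point methods \cite{MA} and for a recent smoothing Newton method \cite{Dai}. The work closest to ours is that of Wang, Yang, Chen and Liu \cite{WYCL} on the linear SVM. They take Newton-like steps on a smoothed hinge loss whose bandwidth shrinks doubly exponentially. Their bandwidth stops at order $n^{-1/2}$ or above, and they obtain a statistically efficient estimator rather than the solution of \eqref{P}. To identify the support vectors one has to resolve the scale $n^{-1}$, at which only a bounded number of examples are near the margin.

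In this paper we show that, on independent examples, the SSsNAL method reaches that scale and identifies the support vectors in $O(\log\log n)$ Newton steps. From then on both estimates in \eqref{old} hold with constants independent of $n$, the second in the natural norms for the decision function. All but three outer iterations need at most one Newton step. We keep the Newton direction, the line search and the multiplier update of \cite{Niu}, and prescribe only the initial point, the penalties and the inner stopping rule. We know of no published bound of this order for solving \eqref{P}.

Unlike \eqref{old}, our theorem needs a hypothesis on the data. Some hypothesis is necessary for a uniform rate: if $Q=0$, $a=(1,-1)$ and $c=(\varepsilon,\varepsilon)$, an iteration from an interior feasible point moves each coordinate by at most $\sigma_k\varepsilon$. The proof has three ingredients.
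\begin{itemize}
\item[(I)] The examples near the margin of the \emph{empirical} solution are evenly spread at a sequence of scales that runs from a constant down to $n^{-1}$.
\item[(II)] On such data one Newton step passes from each scale to the next. The multipliers carry errors from all earlier scales, but these errors propagate nonexpansively.
\item[(III)] At the last scale the problem has bounded size and is in general position. This bounds the remaining work even when the Newton matrices are nearly singular.
\end{itemize}
The conditioning argument behind (I) is modelled on the analysis of interpolation search \cite{PIA}. Restricting attention to a band around a pilot fit is the idea of Portnoy and Koenker \cite{PK}. Exact recovery from a smoothed problem goes back at least to Madsen and Nielsen \cite{MN}, and generic nondegeneracy to Spingarn and Rockafellar \cite{SR}.

Section \ref{s2} gives the hypothesis and two elementary estimates. Section \ref{s3} states the main theorem and analyzes the method on regular training sets. Section \ref{s4} proves that random training sets are regular and treats the C-SVC and the SVR. Section \ref{s5} concludes.

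\medskip\noindent\textbf{Notations:} We write $\clip(s)=\min\{1,\max\{0,s\}\}$, $(B\otimes B)v=\ip BvB$ and $\|v\|_W^2=\ip v{Wv}$. The symbol $|\cdot|$ also denotes the length of an interval and the cardinality of an index set. The \emph{free set} of $\chi\in[0,1]^n$, or of $x=C\chi$, is $\{i:0<\chi_i<1\}$. For vectors and operators, $O(\cdot)$ refers to the norm.

\section{Preliminaries}\label{s2}

Until Section \ref{s43}, problem \eqref{P} has $n$ variables, with $\|A_i\|\le1$ and $a_i=\pm1$. For $\theta=(\omega,b)\in\cH\times\R$ put
\[
P\theta=(\omega,0),\qquad B_i=(A_i,a_i),\qquad r_i(\theta)=\ip{B_i}\theta+c_i,\qquad\lambda=\frac1{nC}.
\]
Thus $\|B_i\|^2\le2$. The regularized empirical risk is
\[
F(\theta)=\frac\lambda2\|\omega\|^2+\frac1n\sum_i\max\{0,-r_i(\theta)\}.
\]
We call $(\chi,\theta)$ a \emph{KKT pair} if $\chi\in[0,1]^n$ and
\begin{equation}\label{kkt}
\lambda P\theta=\frac1n\sum_i\chi_iB_i,\qquad\chi_i=1\ \text{ if }r_i(\theta)<0,\qquad\chi_i=0\ \text{ if }r_i(\theta)>0.
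\end{equation}
By quadratic programming duality, KKT pairs exist, and they are exactly the pairs for which $C\chi$ solves \eqref{P} and $\theta$ minimizes $F$.

\begin{assumption}\label{ass}
The triples $(A_i,a_i,c_i)$ are independent copies of a triple $(A,a,c)$ whose law does not depend on $n$. Write $B=(A,a)$ and $r(\theta)=\ip B\theta+c$.
\begin{itemize}
\item[(A1)] $\lambda=\lambda^\circ+O(n^{-1/2})$ for some $\lambda^\circ\ge0$, and there is a point $\theta^\circ=(\omega^\circ,b^\circ)$ with $\lambda^\circ P\theta^\circ=\E[B\one\{r(\theta^\circ)<0\}]$.
\item[(A2)] There are $L_0,t^\circ>0$ and a finite measure $\nu$ on $\{\|A\|\le1\}\times\{\pm1\}$ such that
\[
\Big|\E[f(B)\one\{r(\theta)\in I\}]-|I|\int f\,d\nu\Big|\le L_0t|I|
\]
whenever $t\le t^\circ$, $\|\theta-\theta^\circ\|\le t$, $I\subset[-t,t]$ is an interval, and $f$ is $1$-Lipschitz with $|f|\le1$.
\item[(A3)] With $H=\int B\otimes B\,d\nu$, the operator $\lambda^\circ P+H$ dominates a positive multiple of the identity. If $\lambda^\circ=0$, then also $1\le\dim\cH<\infty$, and the law of $A$ gives no mass to any affine hyperplane.
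\end{itemize}
\end{assumption}

Condition (A1) says that $\theta^\circ$ is the population SVM. A fixed $nC$ gives $\lambda^\circ>0$, and a fixed $C$ gives $\lambda^\circ=0$. Condition (A2) asks for a Lipschitz density at the margin. The operator $H$ is the Hessian of the population risk, familiar from \cite{Koo}. If $\lambda^\circ>0$, then (A3) is equivalent to $\nu\ne0$, since $|\ip B\theta|\ge|b|-\|\omega\|$. In all cases $\nu\ne0$, so $\PP(r(\theta^\circ)<0)>0$ and $\PP(r(\theta^\circ)=0)=0$.

Put $\tilde B=(B,1)$, $\tilde H=\int\tilde B\otimes\tilde B\,d\nu$ and $W=\lambda P+H$. Fix $h\in(0,1]$ such that, for all large $n$,
\[
W\succeq hI,\qquad\lambda\le1/h,\qquad\|\tilde H\|\le1/h.
\]

\begin{definition}
The data are \emph{$(\bar\theta,t,e)$-uniform} if
\begin{equation}\label{disc}
\Big\|\frac1n\sum_{i:\,r_i(\theta)\in I}\tilde B_i\otimes\tilde B_i-|I|\tilde H\Big\|\le e
\end{equation}
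for all $\theta$ with $\|\theta-\bar\theta\|\le t$ and all intervals $I\subset[-t,t]$, including single points.
\end{definition}

The blocks of \eqref{disc} control the number of terms, the sum of the $B_i$, and the sum of the $B_i\otimes B_i$. Uniformity makes $\partial F$ nearly affine, and likewise its smoothed version
\[
g_\delta(\theta)=\lambda P\theta-\frac1n\sum_i\clip\Big(\frac12-\frac{r_i(\theta)}\delta\Big)B_i.
\]

\begin{proposition}\label{affine}
Let the data be $(\bar\theta,t,e)$-uniform. Let $\|\theta-\bar\theta\|\le t$, $0<\delta\le t$, $\bar g\in\partial F(\bar\theta)$ and $g\in\partial F(\theta)$. Then
\begin{itemize}
\item[(a)] $\big\|\frac1{n\delta}\sum_{|r_i(\theta)|<\delta/2}B_i\otimes B_i-H\big\|\le e/\delta$ and $|\{i:|r_i(\theta)|\le\delta\}|\le n(2\delta/h+e)$;
\item[(b)] $\|g_\delta(\theta)-\bar g-W(\theta-\bar\theta)\|\le4et/\delta$;
\item[(c)] $\|g-\bar g-W(\theta-\bar\theta)\|\le7e$.
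\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is read off from \eqref{disc}. Next we use the identity
\[
\clip\Big(\frac12-\frac r\delta\Big)-\one\{r<0\}=\frac1\delta\int_0^{\delta/2}\big(\one\{0\le r<y\}-\one\{-y\le r<0\}\big)\,dy.
\]
Put $r=r_i(\theta)$, multiply by $B_i/n$ and sum. The two intervals have the same length, so the result has norm at most $e$. The indices with $r_i(\theta)=0$ contribute at most $2e$ to a subgradient. Hence $\|g-g_\delta(\theta)\|\le3e$, and in the same way $\|\bar g-g_\delta(\bar\theta)\|\le3e$. Integrating (a) along the segment from $\bar\theta$ to $\theta$ gives $\|g_\delta(\theta)-g_\delta(\bar\theta)-W(\theta-\bar\theta)\|\le et/\delta$. This proves (b), and (c) follows by taking $\delta=t$.
\end{proof}

\begin{proposition}\label{locate}
Let $T$ be a monotone map with nonempty values on a Hilbert space, and let $V\succeq h'I$ with $h'>0$. Suppose that $\|g-V(\theta-\hat\theta)\|\le e$ whenever $g\in T(\theta)$ and $\|\theta-\hat\theta\|\le\varrho$. If $g'\in T(\theta')$ and $e+\|g'\|<h'\varrho$, then $\|\theta'-\hat\theta\|\le(e+\|g'\|)/h'$.
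\end{proposition}

\begin{proof}
Otherwise choose $s$ with $(e+\|g'\|)/h'<s<\min\{\varrho,\|\theta'-\hat\theta\|\}$. Let $v$ be the unit vector in the direction $\theta'-\hat\theta$, and take $g\in T(\hat\theta+sv)$. Monotonicity gives $\|g'\|\ge\ip gv\ge h's-e$, a contradiction.
\end{proof}

\section{The SSsNAL method for large training sets}\label{s3}

\subsection{The method and the main theorem}

We recall the iteration of \cite{Niu}. Given $x^k$ and $\sigma_k$, put $x(w)=\Pi_X(x^k-\sigma_k(Qw+c))$, where $\Pi_X$ is the Euclidean projection. The $k$th subproblem is to minimize over $\Ran Q$ the function
\[
\psi^k(w)=\tfrac12w^TQw+\max_{x\in X}\Big\{-x^T(Qw+c)-\frac{\|x-x^k\|^2}{2\sigma_k}\Big\},
\]
whose gradient is $Q(w-x(w))$. Let $J$ be the free set of $x(w)$. Let $\mathcal P_J$ be the orthogonal projector onto $\{v:a^Tv=0,\ v_i=0\text{ for }i\notin J\}$, which is the generalized Jacobian of \cite[Theorem 2]{Niu}. A \emph{Newton step} solves
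\begin{equation}\label{newton}
(Q+\sigma_kQ\mathcal P_JQ)d_w=-\nabla\psi^k(w),\qquad d_w\in\Ran Q,
\end{equation}
and moves to $w+\alpha d_w$. Here $\alpha$ is the first of $1,\vartheta,\vartheta^2,\dots$ for which
\[
\psi^k(w+\alpha d_w)\le\psi^k(w)+\mu\alpha\ip{\nabla\psi^k(w)}{d_w},
\]
with fixed $\mu\in(0,1/2)$ and $\vartheta\in(0,1)$. We take \eqref{newton} to be solved exactly. It reduces to a system of order $|J|$; see \cite[Proposition 5]{Niu}.

The penalties are built from a sequence of scales. For a large constant $N$ and $n>N^2$, define
\begin{equation}\label{scales}
t_1=1/N,\qquad\ell_k=\min\{1/t_k,\,nt_k\},\qquad R_k=\ell_k^{1/20},\qquad t_{k+1}=t_k/R_k,
\end{equation}
and stop at the first index $K$ with $nt_K\le N$. While $t_k\ge n^{-1/2}$, each step raises $1/t_k$ to the power $21/20$. Afterwards each step raises $nt_k$ to the power $19/20$. Hence $\ell_k\ge N$ for $k<K$, $nt_K\ge1$, $N<nt_{K-1}\le N^2$, and
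\begin{equation}\label{Kbound}
K\le3+40\ln\ln n,\qquad\sum_{1\le k<K}\frac1{R_k}\le\Delta:=2\sum_{j\ge0}N^{-(21/20)^j/20}.
\end{equation}
The number $\Delta$ does not depend on $n$ and tends to $0$ as $N\to\infty$.

\begin{algo}[the SSsNAL method with a prescribed schedule]\label{alg}
Given $N$ and $\tau\ge2$, set $\sigma_k=Cs_k$, where
\[
s_0=\frac1{t_1},\qquad s_k=\frac1{t_{k+1}}-\frac1{t_k}\quad(1\le k<K),\qquad s_k=n\tau_k\quad(k\ge K).
\]
Here $\tau_K=\tau$, and $\tau_k\in[\tau_{k-1},\tau_{k-1}^{3/2}]$ is arbitrary for $k>K$. Let $x^0=(C/2,\dots,C/2)$. If $\lambda^\circ>0$, let $w^0=0$. If $\lambda^\circ=0$, take any $w^0\in\Ran Q$ with $\|\sum_iw^0_iA_i-\omega^\circ\|\le t_1/(2R_1)$. For $k=0,1,\dots$, do the following.

\smallskip\noindent\textbf{Step 1.} Compute $w^{k+1}$ by Newton steps on $\psi^k$, starting from $w^k$.
\begin{itemize}
\item If $k=0$ and $\lambda^\circ>0$, stop when $\lambda\|w-x(w)\|_Q\le t_1/R_1$. If $k=0$ and $\lambda^\circ=0$, take no step.
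\item If $1\le k<K$, take one step.
\item If $k\ge K$, stop when $\nabla\psi^k(w)=0$.
\end{itemize}
\textbf{Step 2.} Set $x^{k+1}=x(w^{k+1})$ and $z^{k+1}=(x^k-x^{k+1})/\sigma_k-Qw^{k+1}-c$.
\end{algo}

For $k\ge K$ the stopping criteria of \cite{Niu} thus hold with zero tolerances. As in \cite{Niu}, the dual solution is given by $w^*\in\Ran Q$, $Qw^*=Qx^*$ and $z^*=-Qw^*-c$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\eta\in(0,1)$. There are constants $N,\tau,D,n_0$ and $\gamma\in(0,1]$, independent of $n$, such that for each $n\ge n_0$ the following holds with probability at least $1-\eta$. Problem \eqref{P} has a unique solution $x^*$, and every run of Algorithm \ref{alg} has these properties.
\begin{itemize}
\item[(a)] Iterations $0$, $K$ and $K+1$ take at most $D$ Newton steps each. Every other iteration takes at most one Newton step, with step length $1$.
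\item[(b)] For $k\ge K$, the point $x^{k+1}$ has the same free set as $x^*$ and agrees with $x^*$ outside that set. Moreover,
\begin{align}
\|x^{k+1}-x^*\|&\le\frac1{1+\gamma^2\sigma_k}\|x^k-x^*\|,\label{rate1}\\
\|w^{k+1}-w^*\|_Q+\|z^{k+1}-z^*\|_\infty&\le\frac3{\gamma\sigma_k}\|x^{k+1}-x^k\|.\label{rate2}
\end{align}
\item[(c)] The Newton systems have $|J|\le Dnt_{k+1}$ for $1\le k<K$, and $|J|\le D$ for $k\ge K$.
\item[(d)] After at most $40\ln\ln n+2D+2$ Newton steps, $x^*$ is obtained by solving one linear system of bounded order. Alternatively, if $\tau_k=\tau_{k-1}^{3/2}$ for $k>K$, then for every $\varepsilon\in(0,1/3)$ the iterates satisfy $\|x^k-x^*\|\le\varepsilon C$ and $\|w^k-w^*\|_Q\le\varepsilon/n$ after $O(\log\log n+\log\log(1/\varepsilon))$ Newton steps in total.
\end{itemize}
\end{theorem}

Note that $\|w-w^*\|_Q$ is the distance in $\cH$ between the two weight vectors. In the rest of this section we derive the conclusions from the following property of the training set. Section \ref{s4} shows that it holds with the required probability.

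For $J\subset\{1,\dots,n\}$, define the self-adjoint operator $\Gamma_J$ on $\cH$ by
\[
\ip v{\Gamma_Jv}=\min_{\beta\in\R}\sum_{i\in J}(\ip{A_i}v+a_i\beta)^2.
\]
For a KKT pair $(\chi^*,\theta^*)$, write $r_i^*=r_i(\theta^*)$, let $J^*$ be the free set of $\chi^*$, and put $\Lambda=\{i:|r_i^*|\le t_{K-1}\}$.

\begin{definition}
A KKT pair $(\chi^*,\theta^*)$ is \emph{$(N,\gamma)$-regular} if the following hold.
\begin{itemize}
\item[(R1)] The data are $(\theta^*,t_k,R_k^{-3}t_k)$-uniform for $1\le k<K$, and $\|\theta^*-\theta^\circ\|\le n^{-1/5}$.
\item[(R2)] We have $\gamma\le\chi_i^*\le1-\gamma$ for $i\in J^*$ and $n|r_i^*|\ge\gamma$ for $i\notin J^*$. Also $\|\sum_{i\in J^*}u_iB_i\|\ge\gamma\|u\|$ for all $u\in\R^{J^*}$.
\item[(R3)] Let $\chi\in C^{-1}X$ agree with $\chi^*$ outside $\Lambda$, let $J$ be its free set, and let $\|\omega-\omega^*\|\le t_{K-1}$. Then either $\lambda I+\Gamma_J\succeq\gamma I$, or the least point of the spectrum of $\Gamma_J$ has a unit eigenvector $v$ with $|\ip{n\lambda\omega-\sum_i\chi_iA_i}v|\ge\gamma$.
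\end{itemize}
\end{definition}

We fix such a pair. By Proposition \ref{affine}(a), $|J^*|\le|\Lambda|\le3N^2/h$. In this section ``bounded'' means bounded independently of $n$ and of the training set.

\subsection{The SsN method in feature space}

Define $\cA:\cH\to\R^n$ by $(\cA\omega)_i=\ip{A_i}\omega$. Then $Q=\cA\cA^*$ and $\Gamma_J=\cA^*\mathcal P_J\cA$. Fix $k$, and put $\omega=\cA^*w$, $\chi^k=x^k/C$ and
\[
\Phi(\theta)=\frac\lambda2\|\omega\|^2+\frac1n\sum_i\max_{0\le y\le1}\Big\{-yr_i(\theta)-\frac{(y-\chi_i^k)^2}{2s_k}\Big\}.
\]
This function is convex, and
\[
\nabla\Phi(\theta)=\lambda P\theta-\frac1n\sum_i\chi_i(\theta)B_i,\qquad\chi_i(\theta)=\clip(\chi_i^k-s_kr_i(\theta)).
\]
Dualizing the constraint $a^Tx=0$ gives $\lambda\psi^k(w)=\varphi(\omega):=\min_b\Phi(\omega,b)$. We call a minimizing $b$ an \emph{intercept} for $\omega$. It exists, it is characterized by $a^T\chi(\omega,b)=0$, and it satisfies $x(w)=C\chi(\omega,b)$. We write $\theta^{k+1}=(\omega^{k+1},b^{k+1})$, where $b^{k+1}$ is an intercept for $\omega^{k+1}=\cA^*w^{k+1}$ in subproblem $k$.

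Since $\cA$ is injective on $\Ran\cA^*$, equation \eqref{newton} says that $d=\cA^*d_w$ solves
\[
Md=-G,\qquad M=\lambda I+\frac{s_k}n\Gamma_J,\qquad G=\nabla\varphi(\omega)=\lambda\omega-\frac1n\sum_i\chi_i(\omega,b)A_i,
\]
where $b$ is an intercept. The line search is the Armijo search on $\varphi$, and $\|G\|=\lambda\|w-x(w)\|_Q$. If $J\ne\emptyset$, then $M$ is the Schur complement of the $b$-entry in
\[
\cM(\theta)=\lambda P+\frac{s_k}n\sum_{i:\,0<\chi_i(\theta)<1}B_i\otimes B_i.
\]
As $\nabla\Phi(\omega,b)=(G,0)$, the direction $d$ is then the $\omega$-part of $-\cM(\theta)^{-1}\nabla\Phi(\theta)$.

\begin{proposition}\label{descent}
Suppose that $\{\Phi\le\varphi(\omega)\}$ lies in the interior of a convex set on which $\nabla\Phi$ is $L$-Lipschitz, that $M\preceq LI$, and that $G\ne0$. Then the Newton step from $\omega$ decreases $\varphi$ by at least $\mu\vartheta L^{-1}\ip Gd^2/\|d\|^2$. If $M\succeq\gamma'I$, this is at least $\mu\vartheta\gamma'^2L^{-3}\|G\|^2$.
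\end{proposition}

\begin{proof}
Put $\alpha_0=|\ip Gd|/(L\|d\|^2)\le1$, and let $b$ be an intercept for $\omega$. For $\alpha\le\alpha_0$ we have $\Phi(\omega+\alpha d,b)\le\varphi(\omega)+\alpha\ip Gd/2$ as long as the segment stays in the convex set. This inequality keeps the segment in the sublevel set, so it holds for all $\alpha\le\alpha_0$. The accepted step length is therefore at least $\vartheta\alpha_0$, which gives the first claim. The second follows from $|\ip Gd|/\|d\|\ge\gamma'\|d\|\ge\gamma'\|G\|/L$.
\end{proof}

\subsection{One Newton step for each scale}

In this subsection the constants in $O(\cdot)$ depend only on $h$, and $N$ is large in terms of $h$ and $\mu$.

\begin{proposition}\label{phase1}
For large $n$, iteration $0$ takes a bounded number of Newton steps. For $1\le k<K$ the unit step is accepted and $|J|=O(nt_{k+1})$. Finally, $\|\theta^K-\theta^*\|\le t_K$.
\end{proposition}

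\begin{proof}
Put $\zeta_0=0$ and $\zeta_{k+1}=\zeta_k+s_k(\theta^{k+1}-\theta^*)$. We prove by induction that, for $1\le k\le K$,
\begin{equation}\label{inv}
\chi_i^k=\clip\Big(\frac12-\frac{r_i^*}{t_k}-\ip{B_i}{\zeta_k}\Big),\qquad\|\zeta_k\|_W\le c_0\Big(\frac1{R_1}+\sum_{1\le j<k}\frac1{R_j}\Big),
\end{equation}
where $c_0$ depends only on $h$. Since $s_{k-1}\ge1/(2t_k)$, the bounds up to index $k$ imply
\begin{equation}\label{small}
\|\zeta_k\|=O(\Delta),\qquad\|\theta^k-\theta^*\|=O(\Delta t_k).
\end{equation}
For $k=K$ this gives the last claim.

\emph{Iteration $0$.} Here $\nabla\Phi=g_{t_1}$. By Proposition \ref{affine}(b), $\nabla\Phi(\theta)=W(\theta-\theta^*)+O(R_1^{-3}t_1)$ for $\|\theta-\theta^*\|\le t_1$.

If $\lambda^\circ>0$, then $\varphi$ is $\lambda$-strongly convex and $\|\nabla\varphi(0)\|\le2$, so $\varphi(0)-\min\varphi\le2/\lambda$. Proposition \ref{descent} applies on the whole space with $L=\lambda+4N$ and $\gamma'=\lambda$. Hence $\|G\|\le t_1/R_1$ after a bounded number of steps, and Proposition \ref{locate} gives $\|\theta^1-\theta^*\|=O(t_1/R_1)$. If $\lambda^\circ=0$, then $\|\omega^1-\omega^*\|\le t_1/R_1$ by (R1). Proposition \ref{locate}, applied to $b\mapsto\partial_b\Phi(\omega^1,b)$, gives the same bound on $\|\theta^1-\theta^*\|$. In both cases \eqref{inv} holds for $k=1$.

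\emph{The form of subproblem $k$.} Assume \eqref{inv} up to some $k<K$. Write $t=t_k$, $R=R_k$, $\delta=t_{k+1}=t/R$ and $\kappa=s_k\delta=1-1/R\ge1/2$. Let $\mathcal D=\{\theta:\|\theta-\theta^*\|\le t/8\}$. By \eqref{small} we may assume $\|\zeta_k\|\le1/8$.

Let $\upsilon_i$ be the argument of $\clip$ in \eqref{inv}. If $\upsilon_i>1$, then $r_i^*<-t/4$, so $r_i<0$ on $\mathcal D$. If $\upsilon_i<0$, then likewise $r_i>0$ on $\mathcal D$. In all cases $\clip(\clip(\upsilon_i)-s_kr_i(\theta))=\clip(\upsilon_i-s_kr_i(\theta))$ on $\mathcal D$. That is,
\begin{equation}\label{rep}
\chi_i(\theta)=\clip\Big(\frac12-\frac{r_i(\tilde\theta)}\delta\Big),\qquad\tilde\theta=\theta^*+\delta\zeta_k+\kappa(\theta-\theta^*),\qquad\theta\in\mathcal D.
\end{equation}
Hence $\nabla\Phi(\theta)=g_\delta(\tilde\theta)+\lambda P(\theta-\tilde\theta)$, and $\|\tilde\theta-\theta^*\|\le t$. Put
\[
V=\lambda P+\kappa H\succeq\tfrac h2I,\qquad\hat\theta=(\hat\omega,\hat b)=\theta^*-\delta V^{-1}H\zeta_k.
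\]
By (R1) and Proposition \ref{affine}, throughout $\mathcal D$ the free set of $\chi(\theta)$ has $O(n\delta)$ elements, and
\begin{equation}\label{model}
\|\nabla\Phi(\theta)-V(\theta-\hat\theta)\|\le4\delta/R,\qquad\|\cM(\theta)-V\|\le R^{-2}.
\end{equation}
We have $\|\hat\theta-\theta^*\|=O(\Delta\delta)$. If $\|\omega-\hat\omega\|=O(\Delta t)$, then $(\omega,b)\in\mathcal D$ whenever $|b-\hat b|\le t/16$. Proposition \ref{locate} in the variable $b$ then shows that every intercept $b$ for $\omega$ satisfies
\begin{equation}\label{intercept}
|b-\hat b|=O(\|\omega-\hat\omega\|+\delta/R).
\end{equation}

\emph{The Newton step.} Let $\theta=(\omega^k,b)$, where $b$ is an intercept for $\omega^k$ in subproblem $k$. By \eqref{small} and \eqref{intercept}, $\theta\in\mathcal D$ and $\|\theta-\hat\theta\|\le t$. By \eqref{model}, $\cM(\theta)\succeq(h/4)I$, so $J\ne\emptyset$. For $\tilde d=-\cM(\theta)^{-1}\nabla\Phi(\theta)$ we get
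\[
\|\theta+\tilde d-\hat\theta\|\le\frac4h\Big(\frac t{R^2}+\frac{4\delta}R\Big)=\frac{20\delta}{hR}.
\]
Thus the segment from $\theta$ to $\theta+\tilde d$ lies in $\mathcal D$. Along it, the second derivative of $\Phi$ equals $\ip{\tilde d}{\cM(\cdot)\tilde d}$ almost everywhere. Since $\ip Gd=-\ip{\tilde d}{\cM(\theta)\tilde d}$, \eqref{model} gives
\[
\varphi(\omega^k+d)\le\Phi(\theta+\tilde d)\le\varphi(\omega^k)+\big(\tfrac12-O(R^{-2})\big)\ip Gd.
\]
As $\mu<1/2$, the unit step is accepted. By \eqref{intercept}, $\|\theta^{k+1}-\hat\theta\|=O(\delta/R)$, with a constant that does not involve $c_0$. In particular $\theta^{k+1}\in\mathcal D$, and \eqref{rep} gives the first part of \eqref{inv} for $k+1$.

\emph{Propagation of the error.} From the definition of $\hat\theta$,
\[
\zeta_{k+1}=\zeta_k-\kappa V^{-1}H\zeta_k+O(1/R)=\lambda V^{-1}P\zeta_k+O(1/R).
\]
Put $S=\lambda W^{-1/2}PW^{-1/2}$, so that $0\preceq S\preceq I$. Then
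\[
W^{1/2}(\lambda V^{-1}P)W^{-1/2}=(S+\kappa(I-S))^{-1}S,
\]
which has norm at most $1$ by the spectral theorem. Hence $\|\zeta_{k+1}\|_W\le\|\zeta_k\|_W+O(1/R_k)$, again with a constant independent of $c_0$. Choosing first $c_0$ and then $N$ closes the induction.
\end{proof}

\subsection{The subproblems at the last scale}

We first locate the exact solutions of the remaining subproblems.

\begin{proposition}\label{cell}
Let $\tau$ be large in terms of $h,N,\gamma$, and let $k\ge K$. Let $\hat\omega$ minimize $\varphi$, and let $\hat\chi$ be the value of $\chi(\cdot)$ at $\hat\omega$ and an intercept. Then $\hat\chi$ has free set $J^*$ and equals $\chi^*$ outside $J^*$. With $u=(\chi^k-\chi^*)_{J^*}$ and $u^+=(\hat\chi-\chi^*)_{J^*}$,
\begin{equation}\label{cellbounds}
\|u^+\|\le\frac{\|u\|}{1+\gamma^2\sigma_k},\qquad n\|\hat\omega-\omega^*\|\le\frac{\|u-u^+\|}{\gamma\tau_k}\le\frac{\|u\|}{\gamma\tau_k}.
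\end{equation}
On the ball $\mathcal B_k=\{\omega:\|\omega-\hat\omega\|\le\gamma/(8n\tau_k)\}$ the free set is $J^*$, the function $\varphi$ is quadratic with Hessian $M$, and one unit Newton step reaches $\hat\omega$.
\end{proposition}

\begin{proof}
We construct a candidate $\theta^*+\xi/n$, with $\xi=(\xi_\omega,\xi_b)$, and then verify it. If $J^*=\emptyset$, take $\xi=0$. Otherwise let $\xi$ minimize the strongly convex quadratic
\[
\frac\lambda2\|\xi_\omega\|^2+\frac1{2\tau_k}\sum_{i\in J^*}(u_i-\tau_k\ip{B_i}\xi)^2,
\]
and for now define $u_i^+=u_i-\tau_k\ip{B_i}\xi$. Then $\lambda P\xi=\sum_{i\in J^*}u_i^+B_i$. Together with (R2), this gives
\[
\ip{u^+}{u-u^+}=\tau_k\lambda\|\xi_\omega\|^2,\qquad\gamma\|u^+\|\le\lambda\|\xi_\omega\|.
\]
Since $\sigma_k=\tau_k/\lambda$, it follows that $\ip{u^+}{u-u^+}\ge\gamma^2\sigma_k\|u^+\|^2$ and $\gamma\tau_k\|\xi_\omega\|\le\|u-u^+\|\le\|u\|$. These imply \eqref{cellbounds} for the candidate. Also $|\xi_b|\le\|\xi_\omega\|+\|u\|/\tau_k$ and $\|u\|^2\le|\Lambda|$. For large $\tau$ we therefore have $\|u^+\|\le\gamma/2$, $\|\xi\|\le\gamma/8$ and $\tau_k\gamma\ge2$.

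Now add to the $\omega$-part of the candidate any $v$ with $\|v\|\le\gamma/(8n\tau_k)$. Add to its $b$-part the number $-|J^*|^{-1}\sum_{i\in J^*}a_i\ip{A_i}v$, or $0$ if $J^*=\emptyset$. Call the resulting point $\theta$. Each residual changes by at most $\gamma/(4n\tau_k)$, and $\sum_{i\in J^*}a_ir_i$ does not change.

For $i\in J^*$, the number $\chi_i^k-s_kr_i(\theta)$ is within $3\gamma/4$ of $\chi_i^*$, so it lies in $(0,1)$. For $i\notin J^*$, the residual $r_i(\theta)$ has the sign of $r_i^*$, and $s_k|r_i(\theta)|\ge\tau_k\gamma/2\ge1$. Hence $\chi_i(\theta)=\chi_i^*$. For $v=0$ this shows that $\nabla\Phi$ vanishes at the candidate, which is thus a minimizer. For general $v$ it shows that $a^T\chi(\theta)=0$, that the free set is $J^*$, and that $G=Mv$. The unit Newton step therefore lands on $\hat\omega$. It decreases $\varphi$ by $|\ip Gd|/2$, so it is accepted.
\end{proof}

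Iterations $K$ and $K+1$ may start outside $\mathcal B_k$. When $\lambda^\circ=0$, their Newton matrices can have eigenvalues that tend to zero with $\lambda$. Condition (R3) deals with this.

\begin{proposition}\label{hard}
Iterations $K$ and $K+1$ end after a bounded number of Newton steps, and $J\subset\Lambda$ in each of these steps.
\end{proposition}

\begin{proof}
Take $k=K$ and then $k=K+1$. Write $t=t_{K-1}$ and $\delta=t_K$. Since $s_k\delta\ge1$, the numbers $\chi_i(\theta)$ and $\clip(1/2-r_i(\theta)/\delta)$ agree unless $|r_i(\theta)|\le\delta$. By Proposition \ref{affine}(a),(b), for $\|\theta-\theta^*\|\le t$ we obtain
\begin{equation}\label{bowl}
\begin{split}
\nabla\Phi(\theta)&=W(\theta-\theta^*)+O(\delta),\\
\Phi(\theta)-\Phi(\theta^*)&=\tfrac12\|\theta-\theta^*\|_W^2+O(\delta\|\theta-\theta^*\|),
\end{split}
\end{equation}
with constants depending only on $h$. By Proposition \ref{phase1} or \ref{cell}, $\|\omega^k-\omega^*\|\le\delta$. Hence $\varphi(\omega^k)\le\Phi(\omega^k,b^*)\le\Phi(\theta^*)+O(\delta^2)$. The ratio $t/\delta=R_{K-1}$ is large. So by \eqref{bowl} and convexity, the set $\{\Phi\le\varphi(\omega^k)\}$ lies in the open ball of radius $t/4$ about $\theta^*$.

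On that ball, each $i\notin\Lambda$ has a residual of constant sign with $|r_i(\theta)|\ge t/2\ge1/s_k$, so $\chi_i(\theta)=\chi_i^*$. Thus $J\subset\Lambda$, and Proposition \ref{descent} applies at each inner iterate with the bounded constant $L=\lambda+2\tau_k|\Lambda|$. By \eqref{bowl} and $nt\le N^2$, the quantity $n^2(\varphi(\omega^k)-\min\varphi)$ is bounded, and so is $n\|G\|$ at each inner iterate.

We have $M=\lambda I+\tau_k\Gamma_J$ with $\tau_k\ge1$. At $\hat\omega$ the gradient vanishes, so (R3) gives $M\succeq\gamma I$ there, and hence on $\mathcal B_k$. By convexity, $\|G\|\ge\gamma^2/(8n\tau_k)$ outside $\mathcal B_k$.

Consider an inner iterate outside $\mathcal B_k$. If the first alternative of (R3) holds, Proposition \ref{descent} gives a decrease of at least a constant times $n^{-2}$. If the second holds, let $m_1$ be the least eigenvalue of $M$. Then $|\ip Gd|\ge\ip Gv^2/m_1$ and $\|d\|\le\|G\|/m_1$, so
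\[
\frac{|\ip Gd|}{\|d\|}\ge\frac{\ip Gv^2}{\|G\|}\ge\frac{\gamma^2}{n^2\|G\|}.
\]
The decrease is again at least a constant times $n^{-2}$. Hence the iterates enter $\mathcal B_k$ after a bounded number of steps, and one more step ends the iteration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{prob} below, we can choose a large $N$, and then $\gamma$, so that for large $n$ an $(N,\gamma)$-regular pair exists with probability at least $1-\eta$. Fix such a pair. Every solution $C\chi$ of \eqref{P} forms a KKT pair with $\theta^*$. By (R2), $\chi=\chi^*$ outside $J^*$, and then \eqref{kkt} and the independence in (R2) give $\chi=\chi^*$.

Put $E_k=\|(\chi^k-\chi^*)_{J^*}\|\le|\Lambda|^{1/2}$. By \eqref{cellbounds}, once iteration $j\ge K$ has ended,
\begin{equation}\label{decay}
E_{j+1}+n\|\omega^{j+1}-\omega^*\|\le c_1/\tau_j,
\end{equation}
where $c_1$ depends only on $h,N,\gamma$. Let $k\ge K+2$, and suppose that the earlier iterations have ended. Since $\tau_k/\tau_{k-1}\le\tau_{k-1}^{1/2}\le\tau_{k-2}^{3/4}$, the minimizer $\hat\omega$ of subproblem $k$ satisfies
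\[
n\tau_k\|\omega^k-\hat\omega\|\le\frac1\gamma\Big(\frac{\tau_k}{\tau_{k-1}}E_{k-1}+E_k\Big)\le\frac{2c_1}{\gamma\tau^{1/4}}\le\frac\gamma8
\]
for large $\tau$. Thus $\omega^k\in\mathcal B_k$. With Propositions \ref{phase1}--\ref{hard}, this proves (a) and (c).

Proposition \ref{cell} gives the first claim of (b), the estimate \eqref{rate1}, and
\[
\|w^{k+1}-w^*\|_Q=\|\omega^{k+1}-\omega^*\|\le\|x^{k+1}-x^k\|/(\gamma\sigma_k).
\]
Step 2 gives $\|z^{k+1}-z^*\|_\infty\le\|x^{k+1}-x^k\|/\sigma_k+\|\omega^{k+1}-\omega^*\|$, and \eqref{rate2} follows.

By \eqref{Kbound}, iterations $0,\dots,K$ take at most $40\ln\ln n+2D+2$ Newton steps. They reveal $J^*$ and all other coordinates of $x^*$. If $J^*\ne\emptyset$, then $(x^*_{J^*},b^*)$ solves $(Qx+c+ba)_{J^*}=0$, $a^Tx=0$, and this system is nonsingular by (R2). The last claim of (d) follows from \eqref{decay} and $\tau_{K+j}=\tau^{(3/2)^j}$.
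\end{proof}

\section{Regularity of random training sets}\label{s4}

\begin{theorem}\label{prob}
Let Assumption \ref{ass} hold, and let $\eta\in(0,1)$. For every sufficiently large $N$ there is $\gamma\in(0,1]$ such that, for all large $n$, an $(N,\gamma)$-regular KKT pair exists with probability at least $1-\eta$.
\end{theorem}

The proof takes up the next two subsections. Choose $m$ so that the event
\[
\mathcal V=\{r_i(\theta^\circ)<0\text{ for some }i\le m\}
\]
has probability at least $1-\eta/4$, and take $N\ge m^2$. The first $m$ examples are held in reserve for Section \ref{s42}.

\subsection{Uniformity at every scale}\label{s41}

The point $\theta^*$ depends on all the examples, so concentration inequalities cannot be applied at $\theta^*$ directly. We approximate it by points $\bar\theta_k$ that do not depend on the positions of the examples nearest to the margin. These points are used only in the proof. In this subsection, constants in $O(\cdot)$ may depend on the law of the data, but not on $m,N,n,k$.

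Let $k_0$ be the last index with $t_{k_0}\ge n^{-1/4}$. By \eqref{scales}, $t_{k_0}\le n^{-1/5}$. Put $\bar\theta_k=\theta^\circ$ for $k\le k_0$. For $k_0\le k<K-1$, define
\[
\bar G_k=\lambda P\bar\theta_k-\frac1n\sum_{i>m:\ r_i(\bar\theta_k)<-6t_k}B_i-6t_k\int B\,d\nu.
\]
Set $\bar\theta_{k+1}=\bar\theta_k-W^{-1}\bar G_k$ if $\|W^{-1}\bar G_k\|\le2t_k$, and $\bar\theta_{k+1}=\bar\theta_k$ otherwise. Define
\[
S_k=\{(B,c):|r(\bar\theta_k)|\le6t_k\},\qquad\Lambda_k=\{i>m:(B_i,c_i)\in S_k\}.
\]
For large $N$ we have $R_k\ge3$. Hence $S_{k+1}\subset S_k$ and $\|\bar\theta_k-\theta^\circ\|\le3n^{-1/5}$.

Let $\cF_k$ be the $\sigma$-field generated by $\Lambda_1,\dots,\Lambda_k$ and by the examples with $i>m$, $i\notin\Lambda_k$. Then $\bar\theta_{k+1}$ is $\cF_k$-measurable. Moreover, \emph{given $\cF_k$, the examples in $\Lambda_k$ are independent, and each has the original law conditioned on $S_k$.} This follows by induction. Given $\cF_k$, the set $S_{k+1}\subset S_k$ is fixed. Revealing the examples that fall outside it leaves the others independent and conditioned on $S_{k+1}$.

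Let $e_k$ be the supremum of the left side of \eqref{disc} over two families of pairs $(\theta,I)$: those with $\|\theta-\bar\theta_k\|\le2t_k$ and $I\subset[-2t_k,2t_k]$, and those with $\theta=\bar\theta_k$ and $I\subset[-6t_k,6t_k]$. In both families $\{r(\theta)\in I\}\subset S_k$.

\begin{proposition}\label{emp}
For large $N$ and $n$, we have $\E e_k=O(R_k^{-5}t_k)$ for $1\le k<K$.
\end{proposition}

\begin{proof}
Since $\ell_k\le\sqrt n$, we can use (A2) with $t=7t_k+3n^{-1/5}=O(\ell_k^{-2/5})$. In particular, the mass $p_k$ that the law of $(B,c)$ gives to $S_k$ lies between two positive constant multiples of $t_k$.

Put $Y_k=|\Lambda_k|/(np_k)$, $p_0=1$ and $Y_0=1-m/n$. Given $\cF_{k-1}$, the count $|\Lambda_k|$ is binomial with $|\Lambda_{k-1}|$ trials and success probability $p_k/p_{k-1}$. Here $\cF_0$ is trivial and $|\Lambda_0|=n-m$. So $(Y_k)$ is a martingale, and
\begin{equation}\label{count}
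\E(Y_k-Y_0)^2\le\sum_{j=1}^k\E\frac{Y_{j-1}}{np_j}=O\Big(\frac1{nt_k}\Big),\qquad\E|\Lambda_k|=O(nt_k).
\end{equation}

The norm in \eqref{disc} is a supremum over unit vectors $v$ of deviations for the functions $\ip{\tilde B}v^2\one\{r(\theta)\in I\}$. Let $I$ have endpoints $\alpha\le\beta$, and put $\varsigma=\ell_k^{-1/4}$. Such a function lies between $f_0$ and $f_1$, where
\[
f_j=\ip{\tilde B}v^2\clip\Big(j+\frac{r(\theta)-\alpha}{\varsigma t_k}\Big)\clip\Big(j+\frac{\beta-r(\theta)}{\varsigma t_k}\Big).
\]
By (A2), the integral of $f_j$ over $S_k$ is $|I|\ip v{\tilde Hv}+O(\varsigma t_k)$. Given $\cF_k$, the mean of $n^{-1}\sum_{i\in\Lambda_k}f_j(B_i,c_i)$ is $Y_k$ times this integral.

To bound the deviation from this mean we use Maurer's contraction inequality \cite{Maurer}. It states that, for an $L$-Lipschitz function $\Psi$ on $\R^3$, a class of $\R^3$-valued maps $q$, fixed points $Z_i$, and independent random signs $\epsilon_i,\epsilon_{il}$,
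\[
\E\sup_q\sum_i\epsilon_i\Psi(q(Z_i))\le\sqrt2L\,\E\sup_q\sum_{i,l}\epsilon_{il}q_l(Z_i).
\]
On $S_k$, each of $\pm f_j$ is a fixed $O(1/\varsigma)$-Lipschitz function of $\ip{\tilde B}v$, $(r(\theta)-\alpha)/t_k$ and $(r(\theta)-\beta)/t_k$. These three are linear functionals, of bounded norm, of the bounded vector $Z=(\tilde B,r(\bar\theta_k)/t_k)$. Also $\E\|\sum_i\epsilon_iZ_i\|\le(\sum_i\|Z_i\|^2)^{1/2}$. Symmetrization, conditionally on $\cF_k$, therefore bounds the expected supremum of the deviation by $O(|\Lambda_k|^{1/2}/(n\varsigma))$.

The reserved examples contribute $O(m/n)$. With \eqref{count}, we obtain
\[
\frac{\E e_k}{t_k}=O\Big(\varsigma+\frac1{\varsigma\sqrt{nt_k}}+\frac m{nt_k}\Big)=O(\ell_k^{-1/4})=O(R_k^{-5}).\qedhere
\]
\end{proof}

Let $\cE$ be the event that $\mathcal V$ occurs, that $e_k\le R_k^{-3}t_k$ for all $1\le k<K$, that $|r_i(\theta^\circ)|>7n^{-1/5}$ for $i\le m$, and that
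\begin{equation}\label{clt}
\Big\|\lambda P\theta^\circ-\frac1n\sum_iB_i\one\{r_i(\theta^\circ)<0\}\Big\|\le n^{-2/5}.
\end{equation}
By Proposition \ref{emp} and Markov's inequality, the second condition fails with probability $O(\Delta)$. The third fails with probability $o(1)$. So does the fourth, because by (A1) the left side of \eqref{clt} has mean square $O(1/n)$. Thus $\PP(\cE)\ge1-\eta/2$ for large $N$ and all large $n$.

\begin{proposition}\label{centers}
For large $N$ and $n$, on $\cE$ every minimizer $\theta^*$ of $F$ satisfies $\|\theta^*-\bar\theta_k\|\le t_k$ for $1\le k<K$. Consequently every KKT pair satisfies {\rm(R1)}.
\end{proposition}

\begin{proof}
The data are $(\bar\theta_k,2t_k,R_k^{-3}t_k)$-uniform. For $k\le k_0$, \eqref{clt} and Propositions \ref{affine}(c) and \ref{locate} give
\[
\|\theta^*-\theta^\circ\|\le(n^{-2/5}+7R_k^{-3}t_k)/h\le t_k.
\]
Suppose the claim holds for some $k$ with $k_0\le k<K-1$. By \eqref{disc} with $I=[-6t_k,0)$, the vector $\bar G_k$ is within $e_k+2m/n\le2R_k^{-3}t_k$ of an element of $\partial F(\bar\theta_k)$. Proposition \ref{affine}(c), with $0\in\partial F(\theta^*)$, gives
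\[
\|\theta^*-(\bar\theta_k-W^{-1}\bar G_k)\|\le9R_k^{-3}t_k/h\le t_{k+1}.
\]
Hence $\|W^{-1}\bar G_k\|\le2t_k$, the update is made, and the claim holds for $k+1$. Finally, the ball of radius $t_k$ about $\theta^*$ lies in the ball of radius $2t_k$ about $\bar\theta_k$, and $t_{k_0}\le n^{-1/5}$. This gives (R1).
\end{proof}

\subsection{General position at the last scale}\label{s42}

Now fix $N$, and write $t=t_{K-1}$, $\bar\theta=(\bar\omega,\bar b)=\bar\theta_{K-1}$ and $\Lambda'=\Lambda_{K-1}$. By \eqref{count}, $\E|\Lambda'|$ is bounded in $n$. On $\cE$ and for large $n$, every $i\notin\Lambda'$ has a residual of constant sign and of size at least $2t$ on the ball $\|\theta-\bar\theta\|\le2t$. For $i\le m$ this sign is that of $r_i(\theta^\circ)$. In particular $\Lambda\subset\Lambda'$ for every KKT pair. Put
\[
\Xi=\sum_{i\le m}B_i\one\{r_i(\theta^\circ)<0\},\qquad g'=n\lambda P\bar\theta-\sum_{i>m:\ r_i(\bar\theta)<-6t}B_i,\qquad\rho_i=nr_i(\bar\theta),
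\]
and $g=(g_\omega,g_b)=g'-\Xi$. The number $g_b$ is an integer. On $\cE$, for $\|\xi\|\le2nt$, the function $n^2F(\bar\theta+\xi/n)$ differs by a constant from
\begin{equation}\label{local}
\frac\lambda2\|P\xi\|^2+\ip g\xi+\sum_{i\in\Lambda'}\max\{0,-\rho_i-\ip{B_i}\xi\}.
\end{equation}
By Proposition \ref{centers} and convexity, the two functions have the same minimizers, all with $\|\xi\|\le nt$. The KKT pairs of \eqref{local} are defined as in \eqref{kkt}, with residuals $\rho_i+\ip{B_i}\xi$ and the equation
\begin{equation}\label{localkkt}
\lambda P\xi+g=\sum_{i\in\Lambda'}\chi_iB_i.
\end{equation}
Each of them extends to a KKT pair of the full problem, with $n|r_i^*|\ge1$ for $i\notin\Lambda'$.

The vector $\Xi$ and the event $\mathcal V$ are independent of the examples with $i>m$. When $\lambda^\circ=0$ we shall use that
\begin{equation}\label{anti}
\varpi(s):=\sup_{\|v\|=1,\ \beta,y\in\R}\PP\big(|\ip\Xi{(v,\beta)}-y|\le s\,\big|\,\mathcal V\big)\longrightarrow0\qquad\text{as }s\downarrow0.
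\end{equation}
To see this, condition on which indices contribute to $\Xi$, and on all the contributions but one. Since $a=\pm1$, this gives
\[
\varpi(s)\le\frac2{\PP(r(\theta^\circ)<0)}\sup_{\|v\|=1,\,y}\PP(|\ip Av-y|\le s).
\]
The last supremum tends to $0$. Otherwise a convergent sequence of pairs $(v,y)$ would produce a hyperplane of positive mass, contrary to (A3).

\begin{proposition}\label{R2}
$\displaystyle\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\PP\big(\cE\text{ occurs and no KKT pair satisfies {\rm(R2)}}\big)=0$.
\end{proposition}

\begin{proof}
Suppose not. Then along some sequence $n\to\infty$, $\gamma\to0$, this event has probability bounded below. Since $\E|\Lambda'|$ is bounded, along a subsequence the same is true after we add the condition $|\Lambda'|=p$, for some fixed $p$. By \eqref{localkkt}, $\|g'\|\le c_2:=N^2/h+2p+2m$ on that event. We condition on the larger event $\mathcal V\cap\{|\Lambda'|=p,\ \|g'\|\le c_2\}$, and number the elements of $\Lambda'$ as $1,\dots,p$.

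\emph{A limiting instance.} Call $(\lambda,g,B_1,\dots,B_p,\rho)$ the \emph{instance}. If $\lambda^\circ>0$, replace $g_\omega,A_1,\dots,A_p$ by the columns of the square root of their Gram matrix. This changes the KKT system only by an isometry, because $\xi_\omega$ lies in the span of these vectors. In both cases the instances now range over a compact subset of a Euclidean space. Pass to a subsequence along which they converge in law, jointly with $\Xi$ if $\lambda^\circ=0$, and along which $nt\to T\in[N,N^2]$.

Given $\cF_{K-1}$ and the reserved examples, the $p$ examples are independent and conditioned on $S_{K-1}$. Let $\bar\nu$ be $\nu$ normalized to mass one. By (A2), for each of these examples the conditional mean of $f(B_i)\one\{\rho_i/(nt)\in I\}$ is $(|I|/12)\int f\,d\bar\nu+o(1)$. This holds uniformly over intervals $I\subset[-6,6]$ and over $1$-Lipschitz $f$ with $|f|\le1$. We apply it to one example at a time, noting that the Gram matrix is a Lipschitz function of the $B_i$, uniformly for bounded $g$. It follows that, in the limit, $\rho$ is uniform on $[-6T,6T]^p$ and independent of the rest of the instance. If $\lambda^\circ=0$, then $\Xi$ also remains independent of $(g',B_1,\dots,B_p,\rho)$ in the limit, and it has its original law given $\mathcal V$.

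Let $\mathcal S$ be the closed set of instances that have a KKT pair with $\|\xi\|\le N^2$. On $\cE$ the instance lies in $\mathcal S$. Call an instance \emph{good} if it has a KKT pair, with free set $J$, such that
\begin{itemize}
\item[(i)] the vectors $B_i$, $i\in J$, are linearly independent;
\item[(ii)] $\lambda>0$, or these vectors span $\cH\times\R$;
\item[(iii)] all residuals outside $J$ are nonzero.
\end{itemize}

\emph{Almost every limiting instance in $\mathcal S$ is good.} Take a minimizer $\xi$ and an extreme point $\chi$ of its polytope of multipliers. Then (i) holds. Put $U=\{i:\chi_i=1\}$. There are finitely many pairs $(J,U)$, so we may treat each separately.

If (ii) fails, then $\lambda=\lambda^\circ=0$. Since $a_i\ne0$, some vector $(v,\beta)$ with $\|v\|=1$, depending only on $(B_i)_{i\in J}$, is orthogonal to all $B_i$, $i\in J$. By \eqref{localkkt}, $\ip\Xi{(v,\beta)}=\ip{g'-\sum_{i\in U}B_i}{(v,\beta)}$. This has probability zero by \eqref{anti}.

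Suppose now that (i) and (ii) hold and $J\ne\emptyset$. Equation \eqref{localkkt} and the equations $\rho_i+\ip{B_i}\xi=0$, $i\in J$, form a square linear system in $(\xi,\chi_J)$. It is nonsingular. Indeed, a solution of the homogeneous system has $\lambda\|P\xi\|^2=0$ and $\ip{B_i}\xi=0$ for $i\in J$. Hence $\xi=0$ by (ii), and then $\chi_J=0$ by (i). So the solution $\xi$ does not involve the $\rho_i$ with $i\notin J$, and (iii) holds almost surely.

If $J=\emptyset$, then $\lambda>0$, and $\xi_\omega$ is determined by \eqref{localkkt} without reference to $\rho$. The admissible values of $\xi_b$ form a nonempty intersection of closed half-lines. Their endpoints $-a_i(\rho_i+\ip{A_i}{\xi_\omega})$ are almost surely distinct. The intersection therefore has an interior point, and (iii) holds there.

\emph{Stability.} Every good instance has a neighborhood in which each instance has a KKT pair satisfying the local form of (R2), with a common $\gamma>0$. For $J\ne\emptyset$, this holds because the solution of the nonsingular system is continuous in the instance. For $J=\emptyset$, keep $\chi$ and $\xi_b$ fixed and solve \eqref{localkkt} for $\xi_\omega$. The $b$-component of \eqref{localkkt} persists, because $g_b$ and the $a_i$ are integers.

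Let $\mathcal Z_\gamma$ be the closure of the set of instances in $\mathcal S$ for which no KKT pair satisfies the local form of (R2) with constant $\gamma$. These closed sets decrease as $\gamma\downarrow0$, and their intersection contains no good instance. Their probabilities under the limit law therefore tend to $0$. By the portmanteau theorem, this contradicts the choice of the sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prob}]
By Propositions \ref{centers} and \ref{R2}, only (R3) remains. If $\lambda^\circ>0$, its first alternative holds for $\gamma\le\lambda^\circ/2$ and large $n$.

Let $\lambda^\circ=0$. For each $J\subset\Lambda'$, choose a unit eigenvector $v_J$ for the least eigenvalue of $\Gamma_J$. Choose $\beta_J$ so that this eigenvalue equals $\sum_{i\in J}\ip{B_i}{\tilde v_J}^2$, where $\tilde v_J=(v_J,\beta_J)$. We make these choices as measurable functions of $(B_i)_{i\in J}$.

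Suppose that $\cE$ occurs and that (R3) fails for some KKT pair, at $\chi$ and $\omega$. Let $J$ be the free set of $\chi$, and put $U=\{i\in\Lambda':\chi_i=1\}$. Then $\lambda+\sum_{i\in J}\ip{B_i}{\tilde v_J}^2<\gamma$. Since $a^T\chi=0$,
\[
\Big\langle n\lambda\omega-\sum_i\chi_iA_i,v_J\Big\rangle=\Big\langle g-\sum_{i\in U}B_i,\tilde v_J\Big\rangle+n\lambda\ip{\omega-\bar\omega}{v_J}-\sum_{i\in J}\chi_i\ip{B_i}{\tilde v_J}.
\]
The left side is less than $\gamma$ in absolute value, and $n\|\omega-\bar\omega\|\le2N^2$. Hence
\[
\Big|\Big\langle g'-\Xi-\sum_{i\in U}B_i,\tilde v_J\Big\rangle\Big|\le\gamma+2N^2\gamma+\sqrt{|\Lambda'|\gamma}.
\]
Condition on the examples with $i>m$, and take a union bound over $(J,U)$. For every $p$, the probability of such a failure is at most
\[
\PP(|\Lambda'|>p)+3^p\,\varpi\big(\gamma+2N^2\gamma+\sqrt{p\gamma}\big).
\]
By \eqref{count} and \eqref{anti}, this is at most $\eta/4$ if we take $p$ large and then $\gamma$ small. Decreasing $\gamma$ further, we make the probability in Proposition \ref{R2} at most $\eta/4$ for large $n$. Since $\PP(\cE)\ge1-\eta/2$, the theorem follows.
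\end{proof}

\begin{remark}
For fixed $C$, the initial point required by Algorithm \ref{alg} can be found at a cost independent of $n$. Solve \eqref{P} for the first $n_1$ examples. By (R1), the resulting weight vector is within $n_1^{-1/5}$ of $\omega^\circ$ with probability at least $1-\eta$, so a constant $n_1$ suffices. Theorem \ref{main} holds simultaneously for all admissible $w^0$, so the dependence of $w^0$ on the data does no harm.
\end{remark}

\subsection{The C-SVC and the SVR}\label{s43}

Let the examples be independent copies of $(\tilde x,y)$. Write $f_\theta(\tilde x)=\ip\omega{\phi(\tilde x)}+b$, and let $\theta^\circ$ minimize the population risk with regularization $\lambda^\circ$.

\begin{corollary}
The conclusions of Theorem \ref{main} hold in the following cases.
\begin{itemize}
\item[(a)] \emph{C-SVC.} The two classes have positive probability and compactly supported Lipschitz densities $p_{\pm1}$ on $\R^q$, and $\phi$ is twice continuously differentiable. For $y=\pm1$, the gradient of $f_{\theta^\circ}$ is nonzero at each point of the support of $p_y$ where $f_{\theta^\circ}=y$. In addition, either $nC$ is fixed and $p_y$ is positive somewhere on $\{f_{\theta^\circ}=y\}$ for at least one $y$, or $C$ is fixed, the kernel is linear, and this positivity holds for both $y$.
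\item[(b)] \emph{SVR.} We have $\E|y|<\infty$, and the conditional density $p(y\mid\tilde x)$ is positive, bounded and Lipschitz in $y$, with bounds uniform in $\tilde x$. In addition, either $nC$ is fixed, or $C$ is fixed, $1\le\dim\cH<\infty$, and the law of $\phi(\tilde x)$ gives no mass to any affine hyperplane.
\end{itemize}
\end{corollary}

Case (a) includes the Gaussian RBF kernel. For fixed $nC$, case (b) allows every bounded kernel and every input distribution.

\begin{proof}
(a) Fix $y$. Cover the compact set $\{f_{\theta^\circ}=y\}\cap\operatorname{supp}p_y$ by finitely many small open sets, on each of which some partial derivative $\partial_jf_{\theta^\circ}$ is bounded away from zero. Take a subordinate smooth partition of unity $(\pi_l)$ on a neighborhood of this compact set. For small $t$ and $\|\theta-\theta^\circ\|\le t$, that neighborhood contains every point of $\operatorname{supp}p_y$ with $|r(\theta)|\le t$.

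On each open set, replace the coordinate $\tilde x_j$ by $s=yf_\theta(\tilde x)-1$. By the implicit function theorem, $\tilde x_j$ is Lipschitz in $(s,\theta)$. Thus $\E[f(B)\one\{r(\theta)\in I\}]=\int_Iq_f(s,\theta)\,ds$, where $q_f$ is a finite sum of integrals of
\[
\PP(a=y)\,f(B)\,\pi_l\,p_y/|\partial_jf_\theta|
\]
over the remaining coordinates. It is Lipschitz in $(s,\theta)$, uniformly over the test functions $f$. This is (A2), with $\int f\,d\nu=q_f(0,\theta^\circ)$. The risk is then differentiable at $\theta^\circ$, which gives (A1).

The positivity hypothesis gives $\nu\ne0$, and hence (A3) if $\lambda^\circ>0$. For the linear kernel, $\ip\theta{H\theta}=0$ forces $f_\theta$ to vanish on relatively open subsets of two distinct parallel hyperplanes, so $\theta=0$. The law of $A$ has a density. Hence (A3) also holds for fixed $C$.

(b) The two residuals of an example are $r^\pm(\theta)=\epsilon_0\pm(f_\theta(\tilde x)+y)$. For the analysis, keep the variable whose residual at $\theta^\circ$ is smaller. The other has residual at least $\epsilon_0/2$ whenever $\|\theta-\theta^\circ\|\le\epsilon_0/4$. The $n$ kept triples are independent and identically distributed. Integrating first over $y$ shows that they satisfy (A2), with
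\[
\int f\,d\nu=\sum_{\pm}\E\Big[f\big(\pm(\phi(\tilde x),1)\big)\,p\big(\mp\epsilon_0-f_{\theta^\circ}(\tilde x)\mid\tilde x\big)\Big].
\]
Condition (A1) is the optimality condition for $\theta^\circ$. Condition (A3) follows from $p>0$ and, for fixed $C$, from the hypothesis on hyperplanes.

Theorem \ref{prob} now gives a regular pair for the kept variables. Extend $\chi^*$ by zeros. For large $N$ and $n$, the discarded variables have residuals at least $\epsilon_0/2>t_1$ on the ball of radius $t_1$ about $\theta^*$. The extension is therefore a regular KKT pair for the problem with $2n$ variables, in which all sums are still divided by $n$. Section \ref{s3} uses the number of variables only in the bounds $L=\lambda+4N$ and $\|\nabla\varphi(0)\|\le2$ for iteration $0$. Both are valid for $2n$ variables.
\end{proof}

\section{Conclusion}\label{s5}

For independent examples with a regular density at the margin, we have strengthened the convergence theorem of \cite{Niu} to a bound of $O(\log\log n+\log\log(1/\varepsilon))$ on all Newton steps. The final contraction constants and the final Newton systems are bounded independently of $n$. The constants depend on the distribution and on $\eta$. We have not optimized them, and $\gamma$ is not explicit. We do not prove that the order $\log\log n$ is optimal, and the case of an infinite-dimensional kernel with fixed $C$ is not covered.

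\end{document}
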